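\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{The Breakdown Point of Learning Latent Trees\\ with Vector Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much corruption can be withstood when a Gaussian latent tree with $l$-dimensional nodes is learned from $n$ samples and an adversary rewrites $m$ entries of every column of the data. The main theorems of Zhang and Tan (2021) allow $m=O(\sqrt n/\log n)$. First, we give a polynomial-time algorithm for trees of any shape with $p$ observed nodes, hidden degrees at least $b+1$ and edge correlations at least $b^{-a}$. With the other parameters fixed, it tolerates a fraction $m/n=\tilde\Omega(p^{-\max\{a,\,2a-1/2\}})$, whereas the laws of pairs of nodes cease to identify the tree at a fraction $O(p^{-2a})$. Second, under the assumptions of Zhang and Tan, we lower the dimension factor in the sample size from $l^4$ to $l^2$ while tolerating linearly many corruptions. Finally, we prove an impossibility result that matches both corruption levels up to one logarithm. This determines the exponent of the breakdown point, which changes form at the Kesten--Stigum threshold.
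\end{abstract}

\section{Introduction}
A latent tree model explains the dependence among observed variables through a tree in which some nodes are never seen. Such models are used in phylogenetics, network tomography and hierarchical clustering, where the shape of the tree is often the main object of interest.

We study the recovery of this shape when the nodes are Gaussian \emph{vectors} and an \emph{adversary} has edited the data. For clean data the theory is well developed. Neighbor Joining \cite{SN} and Recursive Grouping \cite{CTAW} work from additive distances, and spectral methods \cite{ACH,JAA} examine singular values of cross-covariance matrices. Short-quartet methods \cite{ESSW,DMR} use only nearby pairs, so their cost depends on the depth of the tree and not on its diameter. In the Kesten--Stigum regime, where branching outweighs the decay of correlation, estimating hidden states \cite{MRS} or averaging distances \cite{Roch} can bring the sample size down to a power of $\log p$.

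Less is known for corrupted data. Independent noise is treated in \cite{CGZ}. Zhang and Tan \cite{ZT} allow $m$ arbitrary changes in each column and analyze robust versions of four algorithms. Let $\gamma$ be the least singular value of a cross-covariance and $\rho\le1$ a lower bound on the edge lengths. Their main theorems require $n$ of order at least $l^4(\gamma\rho)^{-2}\log p$ and $m=O(\sqrt n/\log n)$. A small linear value of $m$ is also within reach of pairwise estimates. The appendix of \cite{ZT} has such a condition, with $m/n$ of order $\gamma\rho/l^2$ up to a logarithm, and entrywise robust covariance estimators have error linear in the contamination rate \cite{LT}. The impossibility result of \cite{ZT} concerns clean samples, so it does not say how large $m/n$ can be. For a \emph{known} Ising tree, Hopkins and Li \cite{HL} show that corrupting an inverse-polynomial fraction of the leaves hides the state of the root. We are not aware of earlier matching bounds for learning the structure.

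Firstly, we introduce Probe Recursive Grouping (PRG), which searches over linear combinations of many observed nodes by linear programming (Theorem~\ref{thm:prg}). Consider trees with at most $p$ observed nodes, hidden degrees at least $b+1$, and canonical correlations at least $\theta=b^{-a}$ on every edge. With the other parameters fixed, PRG tolerates a fraction
\begin{equation}\label{eq:headline}
\frac mn=\tilde\Theta\big(p^{-\max\{a,\,2a-1/2\}}\big).
\end{equation}
The laws of all pairs of nodes can be made uninformative at a fraction $O(p^{-2a})$ (Proposition~\ref{prop:pairs}). Thus \eqref{eq:headline} exceeds, by a power of $p$, what better estimates of individual distances could give. When $b\theta^2>1$, it is the square root of the pairwise limit.

Secondly, we return to the assumptions of \cite{ZT}. Clipped Recursive Grouping (CRG) needs $O(l^2(\gamma\rho)^{-2}\log(pl))$ samples and tolerates $m/n=\tilde\Omega(\gamma\rho/l)$ (Theorem~\ref{thm:crg}). It requires no degree bound, and its sample size has no factor exponential in the number of grouping rounds.

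Finally, we prove that no algorithm improves either corruption level by more than a logarithm (Theorems~\ref{thm:lower} and~\ref{thm:breakdown}). The same bound shows that $O(\log p)$ corruptions per column force polynomially many samples, even in the Kesten--Stigum regime.

\paragraph{Notation}
The $k$th largest singular value of $M$ is $\sigma_k(M)$. The operator, Frobenius and nuclear norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$. The Euclidean unit ball of $\R^l$ is $\mathbb B$, and $\Eh$ is the average over the $n$ samples. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines. Tildes hide logarithmic factors, and $\eta\in(0,1/2)$ is a failure probability.

\section{Preliminaries and problem statement}
Let $\T=(\mathcal V,\mathcal E)$ be a tree with at least two and at most $p$ observed nodes, in which every hidden node has degree at least three. Observed nodes may be internal. Node $v$ carries a vector $x_v\in\R^l$, and these vectors are jointly Gaussian, centered and Markov on $\T$. Put
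\[
\Sigma_{uv}=\E[x_ux_v^\top],\qquad z_v=\Sigma_{vv}^{-1/2}x_v,\qquad K_{uv}=\E[z_uz_v^\top].
\]
If $v$ lies on the path from $u$ to $u'$, then $K_{uu'}=K_{uv}K_{vu'}$. Hence the information distance $\mathrm d(u,v)=-\log|\det K_{uv}|$ is additive along paths \cite{Huang,ZT}.

\subsection{Corruption model}
We use the model of \cite{ZT}. The rows of the clean data matrix are $n$ independent samples of the observed coordinates. In a \emph{level-$m$ corruption}, an adversary who knows the model and the whole matrix replaces at most $m$ entries of each column by arbitrary values. The learner must output $\T$, up to the names of the hidden nodes.

\begin{definition}
The \emph{breakdown point} $\eps^*(\mathcal C)$ of a class $\mathcal C$ is the supremum of those $\eps$ for which, for all large $n$, some decoder recovers every tree in $\mathcal C$ with probability at least $2/3$ under every level-$\lfloor\eps n\rfloor$ corruption.
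\end{definition}

\subsection{Structural and distributional assumptions}\label{sec:assump}
\begin{assumption}\label{as:basic}
All $\Sigma_{uv}$ are invertible, every observed coordinate has variance at most $1$, and every edge has information distance at least $\rho\in(0,1]$.
\end{assumption}
This assumption is in force throughout. In the notation of \cite{ZT}, we have scaled to $\sigma_{\max}=1$ and put $\rho=\min\{\rho_{\min},1\}$. We consider two classes.
\begin{itemize}
\item $\mathcal S(p,\gamma)$ consists of the models with $\sigma_l(\Sigma_{uv})\ge\gamma$ for all $u,v\in\mathcal V$. It contains the class of \cite{ZT} with $\gamma_{\min}=\gamma$.
\item $\mathcal T(p,b,\theta,\lambda)$ consists of the models in which hidden nodes have degree at least $b+1$, every edge has $\sigma_l(K_{uv})\ge\theta$, and every observed node has $\Sigma_{vv}\succeq\lambda I$. Here $b\ge2$ is an integer, $0<\theta<1$ and $0<\lambda\le1$. For $b=2$ the shape is unrestricted.
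\end{itemize}
The theorems of \cite{ZT} are written with $\delta_{\min}^{1/l}e^{-\rho_{\max}/l}$ in place of $\gamma$, by way of their inequality~(6). That inequality can fail when a cross-covariance has unequal singular values, so we keep $\gamma$, which is the quantity in their concentration bound. Whenever the inequality holds, the same substitution can be made in Theorem~\ref{thm:crg}.

\subsection{Clades, probes and visibility}\label{sec:clades}
Attach two new leaves to each observed node, both carrying a copy of its vector, and duplicate the data columns accordingly. Call the new tree $\bar\T$ and its leaf set $\cL$. The internal nodes of $\bar\T$ are exactly the nodes of $\T$, and all have degree at least three. It suffices to learn $\bar\T$.

A \emph{branch} at $v\in\mathcal V$ is the set of elements of $\cL$ in one component of $\bar\T-v$. A \emph{clade} is a nonempty union $A$ of branches at some node $v$ that omits at least two branches at $v$. We call $v=\pi(A)$ its \emph{anchor}. Two clades form an \emph{admissible pair} if they are disjoint and their union is not $\cL$.

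\begin{lemma}\label{lem:witness}
The anchor of a clade is unique. Let $A,B$ be an admissible pair with anchors $u\ne v$. Then there are a branch $A'$ at $u$ and a branch $B'$ at $v$, both disjoint from $A\cup B$, such that $A\cup A'$ avoids the branch at $u$ towards $v$, and $B\cup B'$ avoids the branch at $v$ towards $u$.
\end{lemma}

Let $x\in\R^N$, $N\le2pl$, list the coordinates of all leaves, and let $\Sigma$ be its covariance. A \emph{probe} is a vector $w\in\R^N$, viewed as the statistic $w^\top x$. Put $\|w\|_\Sigma^2=w^\top\Sigma w$ and $g_v(w)=\E[z_v\,w^\top x]\in\R^l$. We apply $g_v$ to a matrix column by column. The path rule for $K$ gives
\begin{align}
w^\top\Sigma w'&=g_v(w)^\top g_v(w') &&\text{if no branch at $v$ meets both supports},\label{eq:m1}\\
g_u(w)&=K_{uv}\,g_v(w) &&\text{if $v$ is on every path from $u$ to the support of $w$}.\label{eq:m2}
\end{align}

\begin{definition}
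Let $0<r\le1\le\Lambda$. A model is \emph{$(r,\Lambda)$-visible} if, for every $v\in\mathcal V$, every branch $A$ at $v$ and every $t\in r\mathbb B$, some probe $w$ supported on $A$ satisfies
\[
g_v(w)=t,\qquad \|w\|_\Sigma\le1,\qquad \|w\|_1\le\Lambda .
\]
\end{definition}
Here $r$ measures the signal that a branch carries about $v$, and $\Lambda$ measures its exposure to corruption. For an integer $h\ge1$, define
\[
V_h=\sum_{k=1}^h(b\theta^2)^{-k},\qquad \beta_h=\frac{\theta^h}{\sqrt{V_h}},\qquad\text{and let}\quad H=\lceil\log_b(2p)\rceil .
\]
\begin{proposition}\label{prop:visible}
Every model in $\mathcal T(p,b,\theta,\lambda)$ is $(r,\Lambda)$-visible with $r=1/(2\sqrt{bV_H})$ and $\Lambda=4r\theta^{-H}\sqrt{l/\lambda}$. For these values, $r^2/\Lambda=\frac18\sqrt{\lambda/(bl)}\,\beta_H$.
\end{proposition}
The proof uses the flow-weighted estimators of \cite{EKPS,MRS}. They depend on the unknown tree and serve only to show that good probes exist.

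\section{Robust algorithms for learning latent trees}
\subsection{Robust estimation of covariances between probes}\label{sec:est}
Fix $\eps\in(0,1/e]$ with $m\le\eps n$. Put $\tau=4\sqrt{\log(1/\eps)}$, and let $\phi$ be the projection of $\R$ onto $[-\tau,\tau]$. Apply $\phi$ to every entry of the corrupted matrix, and write $y$ for a row of the result. Define
\[
\cW=\{w:\|w\|_1\le\Lambda,\ \Eh|w^\top y|\le1\},\qquad
\hat c(w,w')=\Eh\big[\phi(w^\top y)\,w'^\top y\big],\qquad
\zeta=11\tau^2\Lambda\eps .
\]
For $S\subseteq\cL$, let $\cW_S$ be the set of probes in $\cW$ supported on $S$.

\begin{proposition}\label{prop:oracle}
Suppose that $\zeta\le1$ and $n\ge C\eps^{-2}\log(pl/\eta)$. With probability at least $1-\eta$, the following hold for every level-$m$ corruption.
\begin{itemize}
\item[(a)] Every $w$ with $\|w\|_1\le\Lambda$ and $\|w\|_\Sigma\le1$ belongs to $\cW$.
\item[(b)] $|\hat c(w,w')-w^\top\Sigma w'|\le\zeta$ for all $w,w'\in\cW$.
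\end{itemize}
\end{proposition}
Adding up entrywise covariance estimates would give an error bound of order $\Lambda^2\eps$. Clipping again \emph{after} summation saves a factor $\Lambda$, and this is the source of the gain over pairwise methods. We clip only one of the two sums, so that $\hat c$ stays linear in $w'$.

\subsection{Recursive grouping from an anchor test}\label{sec:group}
An \emph{anchor test} decides whether the two clades of an admissible pair have the same anchor. Both of our algorithms insert such a test into the following variant of Recursive Grouping \cite{CTAW}.
\begin{enumerate}
\item Make every singleton of $\cL$ active.
\item While more than three sets are active, find two with the same anchor and replace them by their union. Call each of the two the \emph{mate} of the other.
\item Give each of the last three sets one of the other two as its mate.
\item For every union $S=A\cup B$ formed in Step 2, test $A$ against the mate of $S$. Record the split $S\,|\,\cL\setminus S$ if the anchors differ.
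\item Build the tree whose internal edges have the recorded splits, and remove the added leaves.
\end{enumerate}
\begin{proposition}\label{prop:group}
As long as the answers are correct, all active sets are clades and all tested pairs are admissible. When $A$ and $B$ are merged at the anchor $v$, either $\pi(A\cup B)=v$, or $A\cup B$ is the branch towards $v$ at a neighbor of $v$. If all answers are correct, the procedure returns $\T$ after $O(p^3)$ tests.
\end{proposition}

\subsection{Probe Recursive Grouping}\label{sec:prg}
Let $M$ be a linear map from probes to $\R^q$. A \emph{spanner of $M$ on $S$} is a list $w_1,\dots,w_q\in\cW_S$ such that every $M(w)$, $w\in\cW_S$, is a combination of $M(w_1),\dots,M(w_q)$ with coefficients in $[-2,2]$. Awerbuch and Kleinberg \cite{AK} show that every compact set spanning $\R^q$ has such an approximate barycentric spanner, and that one can be found with $O(q^2\log 2q)$ linear optimizations over the set. Here each optimization is a linear program. If $M(\cW_S)$ does not span $\R^q$, we work in its span, which is the range of $M$ on the coordinates of $S$, and pad the list with zeros.

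For a matrix of probes $W=(w_1,\dots,w_q)$, let $M_W(w)=(\hat c(w_k,w))_{k\le q}$. PRG stores a matrix $W_A$ of $l$ probes from $\cW_A$ for every set $A$ that has been active.
\begin{itemize}
\item \emph{Initialization.} For a singleton $A$, let $W_A$ be a spanner on $A$ of the projection onto its $l$ coordinates.
\item \emph{Update.} When $S=A\cup B$ is formed, compute a spanner $W'$ of $M_{W_A}$ on $\cL\setminus S$. Then let $W_S$ be a spanner of $M_{W'}$ on $S$.
\item \emph{Test.} Given $A$ and $B$, put $W=(W_A,W_B)$ and compute a spanner $W'$ of $M_W$ on $\cL\setminus(A\cup B)$. Declare the anchors equal if and only if the $2l\times2l$ matrix $\hat M=M_W(W')$ has $\sigma_{l+1}(\hat M)\le2l\zeta$.
\end{itemize}
The test is a rank test in the spirit of \cite{ACH,JAA}. Its witnesses range over all probes outside $A\cup B$, so it detects a branch lying between $A$ and $B$ even when nothing in that branch has been reconstructed. The update re-estimates the probes at each merge so that errors do not accumulate. Bias correction serves the same purpose in \cite{MRS}.

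\begin{theorem}\label{thm:prg}
Let the model be $(r,\Lambda)$-visible, and let $\eps\in(0,1/e]$ satisfy
\begin{equation}\label{eq:prg}
\eps\log\frac1\eps\le\frac{c\,\rho\,r^2}{l^{7/2}\Lambda}.
\end{equation}
Given $\eps$ and $\Lambda$, PRG runs in polynomial time and returns $\T$ with probability at least $1-\eta$ if
\[
n\ge\frac{C}{\eps^2}\log\frac{pl}\eta\qquad\text{and}\qquad m\le\eps n .
\]
On $\mathcal T(p,b,\theta,\lambda)$, condition \eqref{eq:prg} can be replaced by $\eps\log(1/\eps)\le c\sqrt{\lambda/b}\,\rho\,\beta_H/l^4$.
\end{theorem}
Neither $\gamma$, the diameter nor the largest degree appears in this guarantee.

\subsection{Clipped Recursive Grouping}\label{sec:crg}
When only $\gamma$ is controlled, a simpler test gives the right power of $l$. For distinct leaves $i,j$, let $\hat D_{ij}=-\log|\det\Eh[y_iy_j^\top]|$, where $y_i$ is the block of $y$ at leaf $i$. To test $A$ and $B$, CRG picks $i\in A$ and $j\in B$. It declares the anchors equal if and only if the values $\hat D_{ik}-\hat D_{jk}$, $k\notin A\cup B$, lie in an interval of length $\rho$. These are the differences used in \cite{CTAW}, but no distance to a hidden node is ever estimated.

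\begin{theorem}\label{thm:crg}
Let the model belong to $\mathcal S(p,\gamma)$, and let $\eps\in(0,1/e]$ solve $\eps\log(1/\eps)=c\gamma\rho/l$. CRG runs in polynomial time and returns $\T$ with probability at least $1-\eta$ if
\[
n\ge\frac{Cl^2}{\gamma^2\rho^2}\log\frac{pl}\eta\qquad\text{and}\qquad m\le\eps n .
\]
\end{theorem}
Compared with Theorems 1 and 4 of \cite{ZT}, the factor $l^4$ has become $l^2$, and the factor $(9/2)^{2L}$ for $L$ grouping rounds has disappeared. The permitted corruption level is at least of order $\sqrt n/\log n$ for every such $n$, and it grows linearly in $n$.

\subsection{Comparison of the algorithms}\label{sec:comp}
The \emph{double $b$-ary tree} of depth $h$ consists of two complete $b$-ary trees of depth $h$ whose roots are joined by a central edge. Its $p=2b^h$ leaves are observed. We give it the parameters
\begin{equation}\label{eq:double}
\Sigma_{vv}=I,\qquad K_{uv}=\kappa I\ \text{ on the central edge},\qquad K_{uv}=\theta I\ \text{ on all other edges},
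\end{equation}
where $\kappa=e^{-\rho/l}$ and $\theta\le\kappa$. This model belongs to $\mathcal T(p,b,\theta,\lambda)$ and has $\gamma=\kappa\theta^{2h}$.

Table~\ref{tab:comp} also includes the hidden Markov model (HMM) with $\Sigma_{vv}=I$ and $K_{uv}=\theta I$ on all edges. There each branch at $v$ contains a copy of an observed node $i$ within two edges of $v$. The statistic $t^\top K_{iv}^{-1}z_i$ shows that this model is $(\theta^2,\sqrt l)$-visible.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Tree & Main theorems of \cite{ZT} & CRG & PRG & Upper limit\\
\hline
HMM & $n^{-1/2}$ & $\theta^{\Theta(p)}$ & constant & constant\\
Double $b$-ary, $b\theta^2\ge1$ & $n^{-1/2}$ & $p^{-2a}$ & $p^{-a}$ & $p^{-a}$\\
Double $b$-ary, $b\theta^2<1$ & $n^{-1/2}$ & $p^{-2a}$ & $p^{1/2-2a}$ & $p^{1/2-2a}$\\
\hline
\end{tabular}
\caption{Tolerated fraction $m/n$, up to logarithms, for fixed $l,\rho,b$ and $\theta=b^{-a}$. The results of \cite{ZT} need $n\gtrsim\gamma^{-2}$, so their entries are $O(\gamma)$. The last column applies to all algorithms.}
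\label{tab:comp}
\end{table}

\section{Impossibility results}\label{sec:lower}
Removing the two central nodes of the double $b$-ary tree divides its leaves into $2b$ \emph{blocks}. Let $\T_0$ be this tree, and obtain $\T_1$ by exchanging the subtree of one block on the left with that of one block on the right. Both trees carry the parameters \eqref{eq:double}. They are distinct because $b\ge2$.

\begin{theorem}\label{thm:lower}
Let $h\ge1$ and $p=2b^h$. If
\[
m\ge\max\Big\{\frac{6\rho\,\beta_h}{(1-\theta^2)\,l}\,n,\ \log_2(4pl)\Big\},
\]
then there is a level-$m$ corruption under which every decoder errs with probability at least $3/8$ on one of $\T_0$ and $\T_1$.
\end{theorem}
We couple the two laws so that each coordinate rarely differs. Such couplings were related to coordinate-level adversaries in \cite{LPRT} and are also used in \cite{HL,DDKLP}. Combining this bound with the algorithms gives our main result.

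\begin{theorem}\label{thm:breakdown}
\emph{(a)} Let $p\ge2b$ and $\theta\le e^{-\rho/l}$. There are $c',C'>0$, depending only on $b,\theta,\lambda$, such that
\[
\frac{c'\rho\,\beta_H}{l^4\log(pl/\rho)}\le\eps^*\big(\mathcal T(p,b,\theta,\lambda)\big)\le\frac{C'\rho\,\beta_H}{l},
\qquad
\beta_H\asymp\begin{cases}
p^{-a},&b\theta^2>1,\\
(p\log p)^{-1/2},&b\theta^2=1,\\
p^{1/2-2a},&b\theta^2<1,
\end{cases}
\]
where $a=\log_b(1/\theta)$ and the constants in $\asymp$ depend only on $b$ and $\theta$.

\emph{(b)} If $p\ge4$ and $\gamma\le e^{-3}$, then
\[
\frac{c\,\gamma\rho}{l\log(l/(\gamma\rho))}\le\eps^*\big(\mathcal S(p,\gamma)\big)\le\frac{27\gamma\rho}l .
\]
Both lower bounds on $\eps^*$ are achieved in polynomial time.
\end{theorem}

These results also bound the sample complexity on $\mathcal T(p,b,\theta,\lambda)$. Fix all parameters except $p$ and $m$. For $m\ge\log_2(4pl)$, every algorithm needs $n=\Omega(m/\beta_H)$, while PRG succeeds with $n=\tilde O(m/\beta_H+1/\beta_H^2)$. Thus PRG is sample-optimal up to logarithms once $m\ge1/\beta_H$. In contrast, $O(\log^2p)$ \emph{clean} samples suffice for balanced binary scalar trees in the Kesten--Stigum regime \cite{MRS}.

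Our last result shows why the algorithm looks beyond pairs.

\begin{proposition}\label{prop:pairs}
Let $P_0,P_1$ be the laws of the observed nodes under $\T_0,\T_1$. There are laws $Q_0,Q_1$ and a number $\eps_1\le6b\rho\,\theta^{2h}/(1-\theta^2)$ such that the two mixtures $(1-\eps_1)P_k+\eps_1Q_k$, $k=0,1$, have the same marginal on every pair of observed nodes.
\end{proposition}
For large $n$, a level-$\lceil2\eps_1n\rceil$ adversary can produce these mixtures with high probability. Any distance estimate that converges to a functional of the law of its pair then has the same limit under both trees. No processing of these limits, including averaging, can separate the trees. Since $\eps_1=O(p^{-2a})$, PRG does separate them when $p$ and $n$ are large.

\section{Conclusions and future work}
We determined the breakdown point of latent tree learning up to one logarithm in two settings. On the class $\mathcal S(p,\gamma)$ it is $\tilde\Theta(\gamma\rho/l)$. For trees with edges of bounded length and fixed dimension it is $\tilde\Theta(p^{-\max\{a,2a-1/2\}})$, which lies beyond the limit of pairwise information.

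Several questions remain open. We have not removed the logarithms in Theorem~\ref{thm:breakdown}, and the two sides of part (a) also differ by a factor $l^3$. The sample size of PRG may be suboptimal when $m$ is much smaller than $1/\beta_H$. It would also be useful to characterize the breakdown point of each individual tree, perhaps by letting $\Lambda$ vary from branch to branch.

\begin{thebibliography}{99}
\bibitem{SN} N. Saitou and M. Nei. The neighbor-joining method: a new method for reconstructing phylogenetic trees. \emph{Mol. Biol. Evol.}, 1987.
\bibitem{CTAW} M. J. Choi, V. Y. F. Tan, A. Anandkumar and A. S. Willsky. Learning latent tree graphical models. \emph{JMLR}, 2011.
\bibitem{ACH} A. Anandkumar, K. Chaudhuri, D. Hsu, S. M. Kakade, L. Song and T. Zhang. Spectral methods for learning multivariate latent tree structure. \emph{NeurIPS}, 2011.
\bibitem{JAA} A. Jaffe, N. Amsel, Y. Aizenbud, B. Nadler, J. T. Chang and Y. Kluger. Spectral neighbor joining for reconstruction of latent tree models. \emph{SIAM J. Math. Data Sci.}, 2021.
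\bibitem{ESSW} P. L. Erd\H{o}s, M. Steel, L. Sz\'ekely and T. Warnow. A few logs suffice to build (almost) all trees (I). \emph{Random Structures Algorithms}, 1999.
\bibitem{DMR} C. Daskalakis, E. Mossel and S. Roch. Phylogenies without branch bounds: contracting the short, pruning the deep. arXiv:0801.4190.
\bibitem{MRS} E. Mossel, S. Roch and A. Sly. Robust estimation of latent tree graphical models: inferring hidden states with inexact parameters. arXiv:1109.4668.
\bibitem{Roch} S. Roch. Phase transition in distance-based phylogeny reconstruction. arXiv:1108.5781.
\bibitem{CGZ} M. Casanellas, M. Garrote-L\'opez and P. Zwiernik. Robust estimation of tree structured models. arXiv:2102.05472.
\bibitem{ZT} F. Zhang and V. Y. F. Tan. Robustifying algorithms of learning latent trees with vector variables. \emph{NeurIPS}, 2021. arXiv:2106.00885.
\bibitem{LT} P.-L. Loh and X. L. Tan. High-dimensional robust precision matrix estimation: cellwise corruption under $\epsilon$-contamination. arXiv:1509.07229.
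\bibitem{HL} S. B. Hopkins and A. Li. Adversarially-robust inference on trees via belief propagation. arXiv:2404.00768.
\bibitem{Huang} F. Huang, U. N. Niranjan, I. Perros, R. Chen, J. Sun and A. Anandkumar. Guaranteed scalable learning of latent tree models. arXiv:1406.4566.
\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.}, 2000.
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 2008.
\bibitem{LPRT} Z. Liu, J. Park, T. Rekatsinas and C. Tzamos. On robust mean estimation under coordinate-level corruption. \emph{ICML}, 2021.
\bibitem{DDKLP} I. Diakonikolas, J. Diakonikolas, D. M. Kane, J. C. H. Lee and T. Pittas. Linear regression under missing or corrupted coordinates. arXiv:2509.19242.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
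\bibitem{SS} C. Semple and M. Steel. \emph{Phylogenetics}. Oxford University Press, 2003.
\bibitem{Vil} C. Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.
\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem{CGR} M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. arXiv:1506.00691.
\end{thebibliography}

\appendix
\section{Proofs of results in Section~\ref{sec:clades}}
\begin{proof}[Proof of Lemma~\ref{lem:witness}]
For $u\ne v$, let $P$ be the branch at $u$ towards $v$, and let $Q$ be the branch at $v$ towards $u$. Then $P\cup Q=\cL$.

Suppose that $A$ is a clade at both nodes. If $P\subseteq A$, then $A\supseteq\cL\setminus Q$ omits at most one branch at $v$, which is impossible. So $A$ avoids $P$, and likewise it avoids $Q$. Then $A$ is empty, a contradiction.

Now let $A,B$ be admissible with anchors $u\ne v$. If $P\subseteq A$, then $B\subseteq\cL\setminus P\subseteq Q$. This forces $B=Q$ and $A\cup B=\cL$, which is excluded. So $A$ avoids $P$, and likewise $B$ avoids $Q$. Since $A$ omits two branches at $u$, it omits a branch $A'\ne P$. We have $A'\subseteq Q$, so $A'$ is also disjoint from $B$. The choice of $B'$ is symmetric.
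\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:visible}]
Since $1\le bV_H\le2\theta^{-2H}$, we have $r\le1\le\Lambda$. Fix $v$, a branch at $v$ and $t\in r\mathbb B$. For an observed node $i$ and $s\in\R^l$, the statistic $s^\top z_i$ is a probe of $\ell_1$ norm at most $\sqrt{l/\lambda}\,\|s\|_2$. If the branch is a single copy of $v$, the statistic $t^\top z_v$ therefore suffices.

Otherwise, send a unit flow from $v$ to its neighbor in the direction of the branch. Each hidden node divides its flow equally among $b$ neighbors farther from $v$, and each observed node absorbs its flow. A node $u$ reached after $k(u)$ edges receives $f_u=b^{1-k(u)}$. Let $J$ be the set of absorbing nodes with $k(i)\le H$. The other absorbing nodes receive at most $pb^{-H}\le1/2$ in total, so $f=\sum_{i\in J}f_i\ge1/2$. Using one copy of each $i\in J$, define
\[
w^\top x=\frac1f\sum_{i\in J}f_i\,t^\top K_{iv}^{-1}z_i .
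\]
Then $g_v(w)=t$. Since $\|K_{iv}^{-1}\|\le\theta^{-H}$, also $\|w\|_1\le r\theta^{-H}\sqrt{l/\lambda}\le\Lambda$.

Let $u$ be the last common node of the paths from $v$ to $i$ and to $j$. The path rule gives $K_{iv}^{-1}K_{ij}K_{jv}^{-\top}=K_{uv}^{-1}K_{uv}^{-\top}$, which has norm at most $\theta^{-2k(u)}$. The products $f_if_j$ over pairs with a given $u$ sum to at most $f_u^2$. The flows at any one depth sum to at most $1$. Hence
\[
\|w\|_\Sigma^2\le4r^2\sum_{u:\,1\le k(u)\le H}f_u^2\,\theta^{-2k(u)}
\le4r^2\sum_{k=1}^Hb^{1-k}\theta^{-2k}=4r^2bV_H=1.\qedhere
\]
\end{proof}

\section{Proofs of results in Section~\ref{sec:est}}
The standard Gaussian and sub-exponential inequalities used here and in Appendix~\ref{app:crg} can be found in \cite{Ver}. Averages of functions of $x$ or $z_i$ refer to the clean samples.

\begin{lemma}\label{lem:uniform}
Let $F:\R^2\to\R$ be $2$-Lipschitz and let $R>0$. With probability at least $1-\eta$,
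\[
\sup_{\|w\|_1,\|w'\|_1\le R}\big|(\Eh-\E)F(w^\top x,w'^\top x)\big|\le CR\sqrt{\frac{\log(N/\eta)}n}.
\]
\end{lemma}
\begin{proof}
Let $Z$ be the supremum without the absolute value, and let $\omega_k,\omega_k'$ be independent standard Gaussians. Apply symmetrization, and then the Sudakov--Fernique inequality conditionally on the samples $x^{(k)}$. This gives
\begin{align*}
\E Z&\le\frac Cn\,\E\sup_{w,w'}\sum_k\omega_kF(w^\top x^{(k)},w'^\top x^{(k)})
\le\frac Cn\,\E\sup_{w,w'}\sum_k\big(\omega_kw^\top x^{(k)}+\omega_k'w'^\top x^{(k)}\big)\\
&\le\frac{CR}n\,\E\Big\|\sum_k\omega_kx^{(k)}\Big\|_\infty\le CR\sqrt{\frac{\log N}n}.
\end{align*}
The last step holds because, given $\omega$, each coordinate of the sum is Gaussian with variance at most $\|\omega\|_2^2$. Since $\|w\|_\Sigma\le\|w\|_1$, the variable $Z$ is a $CR/\sqrt n$-Lipschitz function of the standard Gaussians that generate the samples. Gaussian concentration, applied for $F$ and for $-F$, finishes the proof.
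\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Note that $\tau\ge4$. A centered Gaussian $G$ of variance at most $4$ satisfies
\begin{equation}\label{eq:tail}
\E(G-\phi(G))^2\le\int_0^\infty4t\,e^{-(\tau^2+t^2)/8}\,dt=16\eps^2 .
\end{equation}
Apply Lemma~\ref{lem:uniform} with $R=\Lambda$ to the functions $|s|$, $|s-\phi(s)|$ and $\phi(s)\phi(t)/\tau$. Apply it also with $R=1$ to the second function. With probability at least $1-\eta$, all four suprema are at most $R\eps$. We work on this event, which depends only on the clean data.

For each coordinate $j$, the values $y_j$ and $\phi(x_j)$ differ in at most $\eps n$ samples, and by at most $2\tau$. With \eqref{eq:tail}, this gives $\Eh|y_j-x_j|\le2\tau\eps+5\eps\le4\tau\eps$. Therefore
\begin{equation}\label{eq:l1}
\Eh|w^\top y-w^\top x|\le4\tau\Lambda\eps\qquad\text{whenever }\|w\|_1\le\Lambda .
\end{equation}
For such $w$ it follows that
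\[
\Big|\Eh|w^\top y|-\sqrt{2/\pi}\,\|w\|_\Sigma\Big|\le5\tau\Lambda\eps\le1/5 .
\]
As $3/5<\sqrt{2/\pi}<4/5$, this proves (a) and shows that $\|w\|_\Sigma\le2$ on $\cW$.

For (b), put $s=w^\top x$ and $t=w'^\top x$, and let $\tilde s,\tilde t$ be the same forms evaluated at $y$. Then
\[
|\phi(\tilde s)\tilde t-\phi(s)\phi(t)|\le\tau\big(|\tilde t-t|+|t-\phi(t)|+|\tilde s-s|\big).
\]
By \eqref{eq:tail} and \eqref{eq:l1}, the right side has average at most $(8\tau^2+5\tau)\Lambda\eps$. On our event, $|(\Eh-\E)\phi(s)\phi(t)|\le\tau\Lambda\eps$. By \eqref{eq:tail} and Cauchy--Schwarz, $|\E\phi(s)\phi(t)-\E st|\le16\eps$. The total error is at most $(8\tau^2+6\tau+16)\Lambda\eps\le\zeta$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:group}}
\begin{proof}[Proof of Proposition~\ref{prop:group}]
The active sets always partition $\cL$. We maintain a subtree $\T'$ of $\T$, initially $\T$ itself, and attach each active set to a node of $\T'$ so that:
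\begin{itemize}
\item[(i)] a set attached to $v$ is a union of branches at $v$ that point away from $\T'$;
\item[(ii)] every node of $\T'$ has degree at least three when attached sets count as neighbors.
\end{itemize}
These properties imply that a set attached to $v$ is a clade with anchor $v$. A leaf of $\T'$, or its only node, has at least two attached sets. So Step 2 can always proceed.

Suppose that $A$ and $B$ are merged into $S$ at $v$. If $v$ still has degree at least three, then (i) and (ii) persist and $\pi(S)=v$. Otherwise $v$ has exactly one neighbor $v'$ besides $S$. This neighbor is a node of $\T'$, because at least three sets remain active. Then $S$ is the branch at $v'$ towards $v$. We delete $v$ from $\T'$ and attach $S$ to $v'$, which restores (i) and (ii). In this case $\pi(S)=v'\ne\pi(A)$, and $S\,|\,\cL\setminus S$ is the split of the edge $vv'$.

When three sets remain, (ii) forces $\T'$ to be a single node. Hence every edge of $\T$ has been deleted once, at a merge with $\pi(S)\ne\pi(A)$. The mate of $S$ has anchor $\pi(S)$ and is disjoint from $S$. It forms an admissible pair with $A$, since both avoid $B$. Step 4 therefore records exactly the splits of the internal edges of $\bar\T$. A leaf-labeled tree with no node of degree two is determined by these splits and can be built from them in polynomial time \cite[Chapter 3]{SS}. There are $O(p)$ merges, each requiring $O(p^2)$ tests.
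\end{proof}

\section{Proofs of results in Section~\ref{sec:prg}}
Choose $c$ in \eqref{eq:prg} so that
\begin{equation}\label{eq:zeta}
\zeta\le\frac{\rho\,r^2}{100\,l^{7/2}},
\end{equation}
and work on the event of Proposition~\ref{prop:oracle}. By visibility and part (a) of that proposition,
\begin{equation}\label{eq:ball}
r\mathbb B\subseteq g_v(\cW_S)\qquad\text{whenever $S$ contains a branch at $v$}.
\end{equation}
Put $r_0=r/(4\sqrt l)$. Call a matrix $W$ of $l$ probes from $\cW$ \emph{good at $v$} if $\sigma_l(g_v(W))\ge r_0$. Since $[-4,4]^l\subseteq4\sqrt l\,\mathbb B$, the inclusion $r\mathbb B\subseteq g_v(W)[-4,4]^l$ implies that $W$ is good at $v$.

\begin{lemma}\label{lem:refresh}
Let $S,S'$ be disjoint nonempty unions of branches at $v$. Let $W$ be supported on $S$ and good at $v$, and let $W'$ be a spanner of $M_W$ on $S'$. Then
\[
g_v(\cW_{S'})\subseteq g_v(W')[-4,4]^l .
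\]
In particular, $W'$ is good at $v$.
\end{lemma}
\begin{proof}
Let $G=g_v(W)$. By \eqref{eq:m1} and Proposition~\ref{prop:oracle}(b), every $w\in\cW_{S'}$ satisfies
\[
\|G^{-\top}M_W(w)-g_v(w)\|_2\le\sqrt l\,\zeta/r_0=4l\zeta/r .
\]
Write $M_W(w)=M_W(W')\alpha$ with $\alpha\in[-2,2]^l$. Applying the last bound to $w$ and to the columns of $W'$ gives
\[
\|g_v(w)-g_v(W')\alpha\|_2\le(2l+1)\,4l\zeta/r\le r/2 ,
\]
by \eqref{eq:zeta}. Let $\mathcal K=g_v(\cW_{S'})$ and $\mathcal P=g_v(W')[-2,2]^l$. In view of \eqref{eq:ball}, we have shown that $\mathcal K\subseteq\mathcal P+\frac12\mathcal K$. Both sets are compact and convex, so comparing support functions gives $\mathcal K\subseteq2\mathcal P$. The last claim follows from \eqref{eq:ball}.
\end{proof}

\begin{lemma}\label{lem:test}
Let $A,B$ be an admissible pair. If $W_A$ is good at $\pi(A)$ and $W_B$ is good at $\pi(B)$, then the test of PRG answers correctly.
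\end{lemma}
\begin{proof}
Let $W=(W_A,W_B)$. For every matrix $U$ of $2l$ probes from $\cW$, Proposition~\ref{prop:oracle}(b) gives
\begin{equation}\label{eq:op}
\|M_W(U)-W^\top\Sigma U\|\le2l\zeta .
\end{equation}
If both anchors equal $v$, then $W^\top\Sigma W'=g_v(W)^\top g_v(W')$ has rank at most $l$. Hence $\sigma_{l+1}(\hat M)\le2l\zeta$.

Suppose that the anchors are $u\ne v$, and take $A',B'$ from Lemma~\ref{lem:witness}. By \eqref{eq:ball}, there is a matrix $U=(U_1,U_2)$ whose two halves have columns in $\cW_{A'}$ and $\cW_{B'}$ and satisfy $g_u(U_1)=g_v(U_2)=rI$. By \eqref{eq:m1} and \eqref{eq:m2},
\[
W^\top\Sigma U=r\begin{pmatrix}g_u(W_A)^\top&0\\0&g_v(W_B)^\top\end{pmatrix}
\begin{pmatrix}I&K_{uv}\\K_{uv}^\top&I\end{pmatrix}.
\]
The last matrix has the nonnegative eigenvalues $1\pm\sigma_k(K_{uv})$. Its $(l+1)$st singular value is therefore
\[
1-\sigma_l(K_{uv})\ge1-|\det K_{uv}|^{1/l}\ge1-e^{-\rho/l}\ge\rho/(2l).
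\]
Thus $\sigma_{l+1}(W^\top\Sigma U)\ge\rho r^2/(8l^{3/2})>10l^2\zeta$, by \eqref{eq:zeta}. The spanner property gives $M_W(U)=\hat MZ$ for a $2l\times2l$ matrix $Z$ with entries in $[-2,2]$, and so $\|Z\|\le4l$. With \eqref{eq:op}, we obtain
\[
4l\,\sigma_{l+1}(\hat M)\ge\sigma_{l+1}(M_W(U))>10l^2\zeta-2l\zeta\ge8l^2\zeta .
\]
Hence $\sigma_{l+1}(\hat M)>2l\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prg}]
By Proposition~\ref{prop:group} and Lemma~\ref{lem:test}, it suffices to show by induction that each stored matrix $W_A$ is good at $\pi(A)$. For a singleton, $\cW_A\subseteq W_A[-2,2]^l$, and the claim follows from \eqref{eq:ball}.

Consider a merge $S=A\cup B$. All earlier tests were correct, so $A$ and $B$ have a common anchor $v$. Apply Lemma~\ref{lem:refresh} from $S$ to $\cL\setminus S$, starting with $W_A$, and then apply it in the opposite direction. This gives
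\[
g_v(\cW_S)\subseteq g_v(W_S)[-4,4]^l .
\]
Let $v'=\pi(S)$. In both cases of Proposition~\ref{prop:group}, equation \eqref{eq:m2} gives $g_{v'}=K_{v'v}g_v$ on $\cW_S$. Multiplying the inclusion by $K_{v'v}$ and using \eqref{eq:ball} at $v'$, we get
\[
r\mathbb B\subseteq g_{v'}(\cW_S)\subseteq g_{v'}(W_S)[-4,4]^l .
\]
So $W_S$ is good at $v'$, with the same constant $r_0$. This completes the induction.

The algorithm solves $O(p^3l^2\log 2l)$ linear programs, each with $O(n+pl)$ variables and constraints. The statement for $\mathcal T(p,b,\theta,\lambda)$ follows from Proposition~\ref{prop:visible}.
\end{proof}

\section{Proofs of results in Section~\ref{sec:crg}}\label{app:crg}
\begin{proof}[Proof of Theorem~\ref{thm:crg}]
Put $\xi=\eps\log(1/\eps)=c\gamma\rho/l$. By the choice of the constant in the theorem, $n$ is at least a large multiple of $\xi^{-2}\log(pl/\eta)$. Since $\eps\ge\xi^2$ and $\xi\le1/l$, the numbers $\eps n$ and $\xi n/l$ are at least a large multiple of $\log(pl/\eta)$. Note also that $\|\Sigma_{ii}^{1/2}\|_F\le\sqrt l$ for every leaf $i$.

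With probability at least $1-\eta$, the clean data have the following three properties.
\begin{itemize}
\item[(i)] Each column has at most $\eps n$ entries outside $[-\tau,\tau]$.
\item[(ii)] For each leaf $i$, every matrix formed by at most $2\eps n$ samples of $z_i$ has operator norm at most $C\sqrt{\xi n}$.
\item[(iii)] For all leaves $i\ne j$, the matrix $\Delta_0=\Eh[x_ix_j^\top]-\Sigma_{ij}$ has entries of size at most $\xi$, and $|\tr(\Sigma_{ij}^{-1}\Delta_0)|\le l\xi/\gamma$.
\end{itemize}
Property (i) is a Chernoff bound, since an entry falls outside with probability at most $2\eps^8$. For (ii), a $k\times l$ standard Gaussian matrix has norm above $\sqrt k+\sqrt l+t$ with probability at most $e^{-t^2/2}$. We take a union bound over the leaves and over the at most $e^{4\xi n}$ sets of $\lfloor2\eps n\rfloor$ rows. Property (iii) is Bernstein's inequality. For the trace, observe that
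\[
\tr(\Sigma_{ij}^{-1}x_ix_j^\top)=z_j^\top\big(\Sigma_{jj}^{1/2}\Sigma_{ij}^{-1}\Sigma_{ii}^{1/2}\big)z_i .
\]
The middle matrix has nuclear norm at most $l/\gamma$. By its singular value decomposition, this variable has sub-exponential norm at most $Cl/\gamma$.

Let $e=y-x$, with block $e_i$ at leaf $i$. By (i), each scalar coordinate $e_{is}$ is nonzero in at most $2\eps n$ samples. On these samples, $y_{is}$ has Euclidean norm at most $\tau\sqrt{2\eps n}\le C\sqrt{\xi n}$, and by (ii) the same bound holds for $x_{is}$. Thus $\Eh e_{is}^2\le C\xi$. A second use of (ii) gives $\|\Eh[e_{is}z_j]\|_2\le C\xi$. Consequently,
\[
\|\Eh[e_ix_j^\top]\|_*\le\|\Eh[e_iz_j^\top]\|_F\,\|\Sigma_{jj}^{1/2}\|_F\le Cl\xi,
\qquad
\|\Eh[e_ie_j^\top]\|_*\le\Eh\big[\|e_i\|_2\|e_j\|_2\big]\le Cl\xi .
\]
The first bound also holds with $i$ and $j$ exchanged. So $\Delta_1=\Eh[y_iy_j^\top-x_ix_j^\top]$ has nuclear norm at most $Cl\xi$.

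Put $Z=\Sigma_{ij}^{-1}(\Delta_0+\Delta_1)$ and $D_{ij}=-\log|\det\Sigma_{ij}|$. By (iii), both $|\tr Z|$ and $\|Z\|_F$ are at most $Cl\xi/\gamma=Cc\rho$. For small $c$, the power series of $\log\det(I+Z)$ gives
\[
|\hat D_{ij}-D_{ij}|\le|\tr Z|+\|Z\|_F^2<\rho/4 .
\]

Finally, $D_{ik}-D_{jk}$ equals $\mathrm d(i,k)-\mathrm d(j,k)$ plus a term that does not depend on $k$. If the anchors of $A$ and $B$ agree, it is constant over $k\notin A\cup B$. The estimated values then have range less than $\rho$. If the anchors are $u\ne v$, its values on the branches $A'$ and $B'$ of Lemma~\ref{lem:witness} differ by $2\mathrm d(u,v)\ge2\rho$. The estimated values then have range greater than $\rho$. So every test is correct, and Proposition~\ref{prop:group} applies.
\end{proof}

\section{Proofs of results in Section~\ref{sec:lower}}
In this appendix the observed nodes are not duplicated.

\begin{lemma}\label{lem:coupling}
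Let $\Sigma_0,\Sigma_1\succeq\Gamma\succ0$ and $\Delta=\Sigma_1-\Sigma_0$. There is a coupling $(X,X')$ of $\mathcal N(0,\Sigma_0)$ and $\mathcal N(0,\Sigma_1)$ with
\[
\max_i\mathbb P(X_i\ne X_i')\le\eps_0:=\max_i\sqrt{\tfrac12(\Gamma^{-1})_{ii}\,(\Delta\Gamma^{-1}\Delta)_{ii}} .
\]
\end{lemma}
\begin{proof}
For $t\in[0,1]$, let $f_t$ be the density of $\mathcal N(0,\Sigma_0+t\Delta)$, and let $\Theta\preceq\Gamma^{-1}$ be its precision matrix. Then $\partial_tf_t=\sum_i\mu_i$, where
\[
\mu_i=\tfrac12\,\partial_i\sum_j\Delta_{ij}\partial_jf_t
=\tfrac12\big[(\Theta x)_i(\Delta\Theta x)_i-(\Delta\Theta)_{ii}\big]f_t .
\]
Under $f_t$, the bracket is a centered product of two jointly Gaussian variables with variances $\Theta_{ii}$ and $(\Delta\Theta\Delta)_{ii}$. Its variance is at most twice the product of these, so $\int|\mu_i|\le\eps_0$. Moreover, $\mu_i$ integrates to zero along every line parallel to the $i$th axis.

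Let $\alpha$ be a probability vector with positive entries, and consider the metric $d_\alpha(x,x')=\sum_i\alpha_i\mathbf 1\{x_i\ne x_i'\}$. A measurable function $F$ that is $1$-Lipschitz for $d_\alpha$ is bounded, and it varies by at most $\alpha_i$ along each such line. Hence $|\int F\mu_i|\le\alpha_i\eps_0$. Summing over $i$ and integrating over $t$ gives $|\int F(f_1-f_0)|\le\eps_0$.

For a lower semicontinuous metric on a Polish space, the least expected distance over couplings equals the largest difference of integrals of a $1$-Lipschitz function \cite[Theorem 1.14]{Vil}. Thus
\[
\min_{\text{couplings}}\ \sum_i\alpha_i\,\mathbb P(X_i\ne X_i')\le\eps_0 .
\]
By continuity this holds for every probability vector $\alpha$. The couplings form a weakly compact convex set. The objective is affine in each argument, continuous in $\alpha$ and lower semicontinuous in the coupling. Sion's minimax theorem \cite{Sion} therefore gives one coupling that works for all $\alpha$.
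\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each model consists of $l$ independent copies of a scalar model. Let $\Sigma_0,\Sigma_1$ be the $p\times p$ leaf covariances of the two scalar models. Let $\Gamma$ be the conditional covariance of the leaves given the two central nodes. It is the same for both trees, and $\Sigma_0,\Sigma_1\succeq\Gamma$.

Every noncentral node equals $\theta$ times its parent plus independent noise of variance $1-\theta^2$. The noise at a node of height $j\in\{0,\dots,h-1\}$ reaches $b^j$ leaves, each with coefficient $\theta^j$. Therefore $\Gamma\succeq(1-\theta^2)I$. Also, $\Gamma$ acts on vectors that are constant on each block as multiplication by
\[
\nu=(1-\theta^2)\sum_{j=0}^{h-1}(b\theta^2)^j=(1-\theta^2)(b\theta^2)^hV_h .
\]
Two leaves in different blocks have covariance $\theta^{2h}$ if they are on the same side, and $\kappa\theta^{2h}$ otherwise. Covariances within a block are the same in both trees. So each row of $\Delta=\Sigma_1-\Sigma_0$ is constant on blocks, with entries of size at most $(1-\kappa)\theta^{2h}$. It follows that
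\[
(\Delta\Gamma^{-1}\Delta)_{ii}\le\frac{2b^h(1-\kappa)^2\theta^{4h}}\nu=\frac{2(1-\kappa)^2\beta_h^2}{1-\theta^2}.
\]
Since $1-\kappa\le\rho/l$, Lemma~\ref{lem:coupling} applies with $\eps_0\le\rho\beta_h/((1-\theta^2)l)$.

Use this coupling independently for the $l$ copies and the $n$ samples. In any one column, the two data matrices differ in at least $m$ places with probability at most $(en\eps_0/m)^m\le2^{-m}$. Hence, with probability at least $3/4$, all $pl$ columns differ in fewer than $m$ places.

Under $\T_0$, the adversary draws the second matrix conditionally on the first and substitutes it whenever the budget permits. Under $\T_1$, it does nothing. The two resulting laws are within total variation distance $1/4$. So the two error probabilities of any decoder sum to at least $3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:breakdown}]
The three cases for $\beta_H$ follow by summing the geometric series $V_H$. The lower bounds on $\eps^*$ then follow from Theorems~\ref{thm:prg} and~\ref{thm:crg}.

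For the upper bound in (a), apply Theorem~\ref{thm:lower} with $h=\lfloor\log_b(p/2)\rfloor\ge1$, and let $n\to\infty$. We have $h\le H\le h+3$ and $V_{k+1}\le(1+(b\theta^2)^{-1})V_k$ for $k\ge1$. Hence $\beta_h/\beta_H$ is bounded in terms of $b$ and $\theta$.

For the upper bound in (b), take $b=2$, $h=1$ and $\theta^2=\gamma/\kappa$. Then $\theta^2\le e\gamma\le e^{-2}\le\kappa^2$, both trees belong to $\mathcal S(p,\gamma)$, and $\beta_1=\sqrt2\,\theta^2$. The coefficient of $n$ in Theorem~\ref{thm:lower} is at most $6\sqrt2\,e(1-e^{-2})^{-1}\gamma\rho/l<27\gamma\rho/l$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
We apply the usual two-point contamination argument (see \cite{CGR}) to all pairs at once. Let $\mu$ and $\mu'$ be the laws of two leaves from different blocks, on the same side and on opposite sides respectively. Let $t$ be their total variation distance. Apply Lemma~\ref{lem:coupling} in dimension two, with $\Gamma=(1-\theta^2)I$, to each of the $l$ copies. A union bound over the $2l$ coordinates gives $t\le\sqrt2\,\rho\,\theta^{2h}/(1-\theta^2)$.

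Write $\mu-\mu'=t(\mu_+-\mu_-)$ with probability measures $\mu_\pm$. Since $\mu$ and $\mu'$ have the same one-node marginals, so do $\mu_+$ and $\mu_-$.

Exactly $4(b-1)$ pairs of blocks lie on the same side in one tree and on opposite sides in the other. For such a pair $J$ and for $k\in\{0,1\}$, define a law $Q_{k,J}$ as follows. Draw $(\omega,\omega')$ from $\mu_-$ if the two blocks are on the same side in $\T_k$, and from $\mu_+$ otherwise. Place $\omega$ at every leaf of the first block, $\omega'$ at every leaf of the second, and $0$ at all other leaves.

Consider the marginal of $P_k+t\sum_JQ_{k,J}$ on two leaves. If they lie in the two different blocks of some $J$, then $P_k+tQ_{k,J}$ contributes $\mu+t\mu_-=\mu'+t\mu_+$ for either value of $k$. If there is no such $J$, the contribution of $P_k$ does not depend on $k$. Every remaining term involves at most one of $\omega$ and $\omega'$, so it does not depend on $k$ either. Dividing by the total mass $1+4(b-1)t$ gives the required mixtures, with $\eps_1\le4bt\le6b\rho\,\theta^{2h}/(1-\theta^2)$.
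\end{proof}

\end{document}
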